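# Counting the Flow Variables Needed for Single Assignment Hub Location

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard strong formulation of the uncapacitated hub location problem with single assignment has order $n^4$ flow variables. Labbé and Yaman projected out these variables in search of a smaller formulation. We prove that no asymptotically smaller one of equal strength exists if the constraints are independent of the costs. For every demand matrix with $k$ positive entries, any such linear or semidefinite relaxation that attains the flow bound for all nonnegative assignment costs and symmetric metric routing costs has size $\Omega(kn^2)$. If routing costs may be asymmetric and the demands go from one quarter of the nodes to another, a linear relaxation needs $\Omega(kn^2/(\gamma^5\log^4 n))$ inequalities even to come within a factor $\gamma\le n^{1/3}$ of the bound. For symmetric routing costs we give a positive result. A random set of $O(\varepsilon^{-2}n\log^3 n)$ commodities, chosen without reference to the costs, preserves the bound of any fixed instance within a factor $1+\varepsilon$ with probability at least $3/4$.

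**Keywords:** hub location; projection; extended formulations; semidefinite programming; sparsification

## 1. INTRODUCTION

This article is about the size of strong formulations for the *Uncapacitated Hub Location Problem with Single Assignment* (UHL). We are given a set $I$ of $n\ge4$ nodes and a demand $t_{im}\ge0$ for each ordered pair of distinct nodes. The pairs with positive demand form the set $K\neq\emptyset$ of *commodities*. An *assignment* is a map $\sigma:I\to I$ with $\sigma(\sigma(i))=\sigma(i)$ for all $i$. Its fixed points are the hubs.

Assigning $i$ to $j$ costs $F_{ij}\ge0$, where $F_{jj}$ is the cost of opening a hub at $j$. Commodity $(i,m)$ travels from hub $\sigma(i)$ to hub $\sigma(m)$, and a unit of traffic from $j$ to $l$ costs $R_{jl}\ge0$. Throughout, $R_{jj}=0$ and $R$ satisfies the triangle inequality. As in Labbé and Yaman [17], $R$ need not be symmetric and no relation between $F$ and $R$ is assumed.

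Let $x^\sigma_{ij}=1$ if $\sigma(i)=j$ and $x^\sigma_{ij}=0$ otherwise. For $j\ne l$, let $z^\sigma_{jl}=\sum_{(i,m)\in K}t_{im}x^\sigma_{ij}x^\sigma_{ml}$. The problem is to minimize $Fx^\sigma+Rz^\sigma$. Define
$$\mathcal X=\Big\{x\ge0:\ \sum_{j\in I}x_{ij}=1,\ \ x_{ij}\le x_{jj}\quad\forall i,j\in I\Big\}.$$
The *flow relaxation*, due to Skorin-Kapov et al. [22], minimizes $Fx+Rz$ subject to $x\in\mathcal X$, $X\ge0$ and
$$\sum_{l\in I}X^{im}_{jl}=x_{ij},\qquad \sum_{j\in I}X^{im}_{jl}=x_{ml},\qquad z_{jl}\ge\sum_{(i,m)\in K}t_{im}X^{im}_{jl}. \tag{1}$$
We call its value $\mathrm{LP}(t,F,R)$ the *flow bound*. This bound is often equal to the optimum in practice, but it takes $|K|n^2$ flow variables.

Labbé and Yaman [17] eliminate these variables by projection. What remains is a polyhedron in $O(n^2)$ variables, described by exponentially many inequalities. Ernst and Krishnamoorthy [8] reach size $O(n^3)$ by aggregating commodities, which weakens the bound, and Ge et al. [13] recover part of the loss with valid constraints. Espejo et al. [9] obtain a compact model by placing the costs in the constraints. For multiple assignment, Fernández and Zerega [11] attain the four-index bound with two-index variables and order $n^4$ constraints. The question behind this work is whether the flow bound requires a large formulation.

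To state the question precisely, call a set $Q$ of vectors $(x,z)$ a *relaxation* if it contains every $(x^\sigma,z^\sigma)$ and is the projection of a set defined by linear equations and constraints
$$M_s(x,z,y)\succeq0,\qquad s=1,\dots,r.$$
Here $y$ is a vector of auxiliary variables and $M_s$ is an affine map into the symmetric matrices of order $d_s$. The *size* of the relaxation is $\sum_s d_s^2$. The relaxation is *linear* if every $d_s=1$, in which case the size is the number of inequalities. Second-order cone constraints are included, since one of dimension $d$ can be written with $O(d)$ blocks of order two.

A relaxation may depend on $t$ in any way. Like (1) and all formulations in [17], it does not depend on $F$ or $R$. Its bound is $Q(F,R)=\inf\{Fx+Rz:(x,z)\in Q\}$.

Our main result is that the flow relaxation has optimal size, up to a constant factor, for every demand matrix. Dimension arguments give only order $n^2$, and we know of no better earlier lower bound. Exponential lower bounds for integer hulls [12] do not apply, because the flow bound has a formulation of polynomial size. For such polyhedra it has been difficult to go beyond the dimension bound; see Aprile et al. [1] and Pelleriti and Pokutta [19].

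The plan of the article is as follows. Section 2 proves the main result and applies it to a family of projection inequalities. Section 3 shows that, for asymmetric costs and one-way demands, linear relaxations need almost the same size merely to approximate the flow bound. Section 4 shows that, for symmetric costs, the bound of a given instance can be approximated with a nearly linear number of random commodities.

## 2. ATTAINING THE FLOW BOUND

We begin with the link between formulations and factorizations. It is due to Yannakakis [24] in the linear case, and to Fiorini et al. [12] and Gouveia et al. [14] in the semidefinite case. We include a proof of the version that we use.

**Proposition 1.** *Let $Q$ be a relaxation. There are matrices $A_s(\sigma)\succeq0$ of order $d_s$ with the following property. For every affine function $f$ that is nonnegative on $Q$, there are matrices $B_s(f)\succeq0$ and a number $c(f)\ge0$ such that, for all assignments $\sigma$,*
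$$f(x^\sigma,z^\sigma)=c(f)+\sum_{s=1}^r\langle A_s(\sigma),B_s(f)\rangle. \tag{2}$$

**Proof.** Let $\hat Q$ be the feasible set before projection, and let $q$ lie in its relative interior. If $M_s(q)u=0$, then the affine function $u^TM_su$ is nonnegative on $\hat Q$ and zero at $q$, so it is zero on $\hat Q$. Hence $M_su=0$ on $\hat Q$ and on its affine hull.

On this affine hull we may therefore restrict each $M_s$ to the range of $M_s(q)$, which makes $q$ strictly feasible. Semidefinite duality gives $f=c(f)+\sum_s\langle M_s,B_s(f)\rangle$ on the affine hull, with $c(f)=\inf_Q f$. Take for $A_s(\sigma)$ the value of $M_s$ at a fixed point of $\hat Q$ that projects to $(x^\sigma,z^\sigma)$. ∎

As in Fawzi and Parrilo [10], we use only the zeros of (2). We construct order $|K|n^2$ assignments and show that a block of order $d$ accounts, on average, for only $O(d^2)$ of them.

### 2.1. A Family of Instances

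For a partition of $I$ into sets $O,D,J,L$, define
$$\mathcal A=\{(i,m,j,l):\ (i,m)\in K\cap(O\times D),\ j\in J,\ l\in L\}.$$
Averaging over all partitions shows that we can fix one with
$$|\mathcal A|\ge |K|(n-2)(n-3)/256. \tag{3}$$
For $a=(i,m,j,l)\in\mathcal A$, let $\sigma_a$ assign $i$ to $j$, $m$ to $l$, and every other node to itself.

For $b\in\{0,1\}^I$, define
$$S_b=\{v\in O\cup J:b_v=1\},\qquad T_b=\{v\in D\cup L:b_v=1\}.$$
We say that $b$ is *compatible* with $a$ if $b_j\ge b_i$ and $b_l\ge b_m$. It is *critical* for $a$ if $b_i=b_m=0$ and $b_j=b_l=1$.

**Proposition 2.** *For every $b$ there are costs $F\ge0$ and symmetric costs $R$, with $R_{jl}\in\{1,2\}$ for $j\ne l$, such that the function $f_b=Fx+Rz-\mathrm{LP}(t,F,R)$ is zero at the identity assignment and satisfies*
$$f_b(x^{\sigma_a},z^{\sigma_a})=(t_{im}+t_{mi})(b_j-b_i)(b_l-b_m) \tag{4}$$
*whenever $b$ is compatible with $a=(i,m,j,l)$.*

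**Proof.** Give two distinct nodes distance 2 if both lie in $O$, if both lie in $D$, or if one lies in $S_b$ and the other in $T_b$. Give all other pairs of distinct nodes distance 1. These values satisfy the triangle inequality.

Associate with each node $v$ a set of hubs
$$H_v=\begin{cases}\{v\}\cup\{j\in J:b_j\ge b_v\}&v\in O,\\ \{v\}\cup\{l\in L:b_l\ge b_v\}&v\in D,\\ \{v\}&v\in J\cup L.\end{cases}$$
For each $(v,w)\in K$ we write
$$R_{hh'}=\alpha^{vw}_h+\beta^{vw}_{h'}+\rho^{vw}_{hh'},\qquad\rho^{vw}_{hh'}\ge0. \tag{5}$$
We first do this for $h\in H_v$ and $h'\in H_w$.

1. If $v$ or $w$ lies in $J\cup L$, then $H_v$ or $H_w$ is a singleton. We put all of $R_{hh'}$ in the term of the other node and take $\rho^{vw}=0$.
2. If $v,w$ both lie in $O$ or both lie in $D$, let $\alpha^{vw}_h$ be the indicator of $h=v$ and $\beta^{vw}_{h'}$ the indicator of $h'=w$. Then $\rho^{vw}_{hh'}=0$ if $h=v$ or $h'=w$, and $\rho^{vw}_{hh'}=R_{hh'}$ otherwise.
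3. If one of $v,w$ lies in $O$ and the other in $D$, then $R_{hh'}=1+b_hb_{h'}$. Take $\alpha^{vw}_h=1+b_w(b_h-b_v)$ and $\beta^{vw}_{h'}=b_vb_{h'}$. Then $\rho^{vw}_{hh'}=(b_h-b_v)(b_{h'}-b_w)\ge0$.

All these values of $\alpha$ and $\beta$ are at most 2. Setting $\alpha^{vw}_h=-2$ for $h\notin H_v$ and $\beta^{vw}_{h'}=-2$ for $h'\notin H_w$ therefore extends (5) to all $h,h'\in I$.

Now let
$$F_{vh}=C-\sum_{w:(v,w)\in K}t_{vw}\alpha^{vw}_h-\sum_{w:(w,v)\in K}t_{wv}\beta^{wv}_h,$$
with $C$ large enough that $F\ge0$. Every solution of the flow relaxation satisfies
$$Fx+Rz\ \ge\ nC+\sum_{(v,w)\in K}t_{vw}\sum_{h,h'}\rho^{vw}_{hh'}X^{vw}_{hh'}\ \ge\ nC.$$
An assignment $\sigma$ costs exactly $nC+\sum t_{vw}\rho^{vw}_{\sigma(v)\sigma(w)}$. For the identity every term of this sum is zero, so the flow bound is $nC$.

If $b$ is compatible with $a$, then $\sigma_a(v)\in H_v$ for all $v$. Only the commodities $(i,m)$ and $(m,i)$ can contribute to the sum, and case 3 gives (4). ∎

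Thus $f_b$ is positive at $\sigma_a$ when $b$ is critical for $a$, and it becomes zero if any one of $b_i,b_m,b_j,b_l$ is changed.

### 2.2. A Dimension Count

Let $V$ be a vector space of real functions on $\{0,1\}^p\times\{0,1\}^q$. Call a pair $(i,m)$ *exposed* at $(u,v)$ if some $\varphi\in V$ is nonzero at $(u,v)$ and vanishes at every $(u',v')$ with $u'_i=1$ or $v'_m=1$. Let $e(u,v)$ be the number of exposed pairs. For a random variable $Y$, write $\|Y\|=(\mathbb EY^2)^{1/2}$.

**Proposition 3.** *If $(u,v)$ is uniformly distributed, then $\|e\|\le12\dim V$.*

**Proof.** First consider a space $U$ of functions on $\{0,1\}^p\times\Omega$, where $\Omega$ is any finite set. Let $U_i(u)$ be the restriction of $U$ to the points whose first $i-1$ coordinates agree with $u$. Let $N_i(u)$ be the subspace of $U_i(u)$ whose members vanish wherever coordinate $i$ equals 1. Its dimension $\nu_i$ depends only on $u_1,\dots,u_{i-1}$.

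Restriction maps $U_i(u)$ onto $U_{i+1}(u)$, and its kernel is $N_i(u)$ when $u_i=1$. Hence $\sum_i\nu_iu_i\le\dim U$. Write
$$\sum_i\nu_i=2\sum_i\nu_iu_i+\sum_i\nu_i(1-2u_i).$$
The terms of the last sum are orthogonal, so its second moment is
$$\mathbb E\sum_i\nu_i^2=2\,\mathbb E\sum_i\nu_i^2u_i\le2(\dim U)^2.$$
It follows that
$$\Big\|\sum_i\nu_i\Big\|\le(2+\sqrt2)\dim U. \tag{6}$$

Apply this construction to $U=V$ with $\Omega=\{0,1\}^q$. For fixed $u$ and $i$, the space $V'_i=\{\varphi(u,\cdot):\varphi\in N_i(u)\}$ consists of functions on $\{0,1\}^q$ and has dimension at most $\nu_i$. Apply the construction again to $V'_i$, with $\Omega$ a single point, and denote the resulting dimensions by $\nu_{im}$.

If $\varphi$ exposes $(i,m)$ at $(u,v)$, then $\varphi(u,\cdot)$ belongs to $V'_i$, is nonzero at $v$, and vanishes wherever coordinate $m$ equals 1. So $\nu_{im}\ge1$, and $e\le\sum_i\sum_m\nu_{im}$. For fixed $u$, the triangle inequality and (6) give
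$$(\mathbb E_v\,e^2)^{1/2}\le(2+\sqrt2)\sum_i\nu_i.$$
A second use of (6) gives $\|e\|\le(2+\sqrt2)^2\dim V\le12\dim V$. ∎

### 2.3. The Lower Bound

**Theorem 1.** *Fix any demands $t$. Let $Q$ be a relaxation with $Q(F,R)\ge\mathrm{LP}(t,F,R)$ for all $F\ge0$ and all symmetric $R$ with off-diagonal entries in $\{1,2\}$. Then $Q$ has size at least*
$$2^{-20}\,|K|(n-2)(n-3).$$
*Consequently, the smallest relaxation that attains the flow bound for all costs has size $\Theta(|K|n^2)$.*

**Proof.** The functions $f_b$ of Proposition 2 are nonnegative on $Q$, so (2) applies. Evaluating at the identity shows that $c(f_b)=0$.

For each $s$, choose vectors $\xi_s,\eta_s\in\mathbb R^{d_s}$ such that
$$\varphi_{s,a}(b)=\xi_s^TA_s(\sigma_a)B_s(f_b)\eta_s$$
is nonzero whenever $A_s(\sigma_a)B_s(f_b)\ne0$. Generic vectors have this property, as there are finitely many pairs $(a,b)$. All functions $\varphi_{s,a}$ lie in the span $V_s$ of the coordinates of the map $b\mapsto B_s(f_b)\eta_s$, and $\dim V_s\le d_s$.

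Two positive semidefinite matrices have inner product zero exactly when their product is zero. Hence $f_b$ vanishes at $\sigma_a$ if and only if $\varphi_{s,a}(b)=0$ for all $s$.

Say that block $s$ *covers* $a$ at $b$ if $b$ is critical for $a$ and $\varphi_{s,a}(b)\ne0$. Let $n_s(b)$ be the number of elements of $\mathcal A$ that it covers. By (4), some block covers $a$ whenever $b$ is critical for $a$. For uniformly distributed $b$ we obtain
$$\sum_s\mathbb E\,n_s(b)\ge|\mathcal A|/16. \tag{7}$$

Fix $s$. Hold the coordinates in $J\cup L$ at their values in $b$, and restrict $V_s$ to the remaining cube $\{0,1\}^O\times\{0,1\}^D$. Let $e_1(b)$ be the number of pairs exposed at $b$. Suppose that $s$ covers $a=(i,m,j,l)$ at $b$. Since $b_j=b_l=1$, every point of this cube is compatible with $a$. By (4), $\varphi_{s,a}$ vanishes on the cube whenever coordinate $i$ or coordinate $m$ equals 1. Thus $(i,m)$ is exposed.

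Next hold the coordinates in $O\cup D$ fixed. Define $e_2(b)$ in the same way on $\{0,1\}^J\times\{0,1\}^L$, with the roles of 0 and 1 exchanged. Since $b_i=b_m=0$, every point of this cube is compatible with $a$, and (4) shows that $(j,l)$ is exposed.

Therefore $n_s(b)\le e_1(b)e_2(b)$. Proposition 3 holds for each choice of the fixed coordinates, so
$$\mathbb E\,n_s\le\|e_1\|\,\|e_2\|\le144\,d_s^2.$$
The lower bound follows from (3) and (7), since $256\cdot16\cdot144<2^{20}$. The flow relaxation has size $|K|n^2+O(n^2)$, which gives the upper bound. ∎

The same conclusion holds for a single family of projection inequalities. Labbé et al. [18] introduced the inequalities
$$\sum_{j\in S}\sum_{l\in T}z_{jl}\ \ge\sum_{(v,w)\in K'}t_{vw}\Big(\sum_{j\in S}x_{vj}+\sum_{l\in T}x_{wl}-1\Big), \tag{8}$$
where $S,T\subseteq I$ are disjoint and nonempty and $K'\subseteq K$. They are inequalities (25) of [17].

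**Corollary 1.** *Every relaxation whose points satisfy $x\in\mathcal X$ and all inequalities (8) has size at least $2^{-20}|K|(n-2)(n-3)$.*

**Proof.** Let $f_b$ be the slack of (8) for $S=S_b$, $T=T_b$ and $K'=\{(v,w)\in K:v\in S\text{ or }w\in T\}$. If $S$ or $T$ is empty, then $f_b\ge0$ follows from $x\in\mathcal X$.

At an assignment $\sigma$, the slack is the total demand of two kinds of commodities $(v,w)$: those outside $K'$ with $\sigma(v)\in S$ and $\sigma(w)\in T$, and those in $K'$ with $\sigma(v)\notin S$ and $\sigma(w)\notin T$. So it is zero at the identity, and it equals $t_{im}(b_j-b_i)(b_l-b_m)$ at $\sigma_a$ when $b$ is compatible with $a$. The proof of Theorem 1 now applies unchanged. ∎

## 3. APPROXIMATING THE FLOW BOUND: ASYMMETRIC CASE

Theorem 1 leaves room for a small relaxation that comes close to the flow bound. We now rule this out for linear relaxations when routing costs may be asymmetric. Let $p=\lfloor n/4\rfloor$. We call the demands *one-way* if $K\subseteq O\times D$ for two disjoint sets $O,D$ of $p$ nodes each.

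**Theorem 2.** *There are absolute constants $c>0$ and $n_0$ such that the following holds for $n\ge n_0$, one-way demands $t$, and $1\le\gamma\le n^{1/3}$. If a linear relaxation satisfies $Q(F,R)\ge\mathrm{LP}(t,F,R)/\gamma$ for all $F\ge0$ and all $R\ge0$ obeying the triangle inequality, then its size is at least*
$$\frac{c\,|K|\,n^2}{\gamma^5\ln^4n}.$$

For example, if $K=O\times D$, every linear relaxation of size $O(n^3)$ loses a factor $n^{1/5-o(1)}$ for some costs.

The proof is a corruption argument in the sense of Razborov [21]. Braun et al. [5] applied such arguments to approximate formulations, and Braverman and Moitra [6] used entropy for the same purpose. The device of making two disjoint random sets independent by conditioning is taken from Bar-Yossef et al. [3].

### 3.1. Instances and Assignments

Choose disjoint sets $J,L$ of $p$ nodes each outside $O\cup D$. For a commodity $k=(i,m)$ and a set $Y\subseteq J\cup L$, let
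$$S=Y\cap J,\qquad T=Y\cap L,\qquad U=S\cup D\cup(L\setminus T).$$
Instance $(k,Y)$ has the following costs:

- $F_{iv}=1$ for $v\notin S$, $F_{mv}=1$ for $v\notin T$, and all other entries of $F$ are zero.
- $R_{vw}=1/t_{im}$ for $v\in U$ and $w\notin U$, and all other entries of $R$ are zero.

The matrix $R$ is a multiple of a directed cut, so it satisfies the triangle inequality. Put $x_i(S)=\sum_{j\in S}x_{ij}$ and $x_m(T)=\sum_{l\in T}x_{ml}$. In (1), a fraction at least $x_i(S)+x_m(T)-1$ of commodity $k$ goes from $S$ to $T$. The assignment cost is $2-x_i(S)-x_m(T)$, so the flow bound is at least 1.

In fact the flow relaxation is exact on these instances. If $Y\neq\emptyset$, moving only $i$ to $S$ or only $m$ to $T$ gives an assignment of cost 1. If $Y=\emptyset$, the bound and the optimum both equal 2.

Now draw a random triple $(\xi,k,Y)$. First choose a uniformly random set $Z\subseteq J\cup L$. Given $Z$, make the following choices independently:

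1. For $j\in Z$, set $\xi_j=0$ with probability $1/2$, where 0 is a symbol outside $I$. Otherwise choose $\xi_j$ uniformly from $O$ if $j\in J$, and from $D$ if $j\in L$. For $j\in(J\cup L)\setminus Z$, set $\xi_j=0$.
2. Choose $k=(i,m)$ uniformly from $K$.
3. Choose a uniformly random set $Y\subseteq(J\cup L)\setminus Z$.

The assignment $\sigma_\xi$ sends $v\in O\cup D$ to $j$ if $j$ is the only node with $\xi_j=v$. It assigns all other nodes to themselves. Let $\mathcal E$ be the event that $\sigma_\xi(i)\ne i$ and $\sigma_\xi(m)\ne m$. Then
$$\Pr(\mathcal E)=\Big(\tfrac14\big(1-\tfrac1{4p}\big)^{p-1}\Big)^2\ge\Big(\frac3{16}\Big)^2>\frac1{32}. \tag{9}$$
Write $Y+j$ for $Y\cup\{j\}$. For a function $f(\xi,k,Y)$, define
$$\Phi(f)=\mathbb E\Big[\mathbf 1_{\mathcal E}\Big(f(\xi,k,Y)-f(\xi,k,Y+\sigma_\xi(i))-f(\xi,k,Y+\sigma_\xi(m))\Big)\Big].$$

### 3.2. The Contribution of One Inequality

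**Proposition 4.** *Let $g(\xi)$ and $h(k,Y)$ be nonnegative functions with $gh\le2$ at every triple of positive probability, and let $\mu=\mathbb E[gh]$. For $\varepsilon>0$ and $4/p\le\theta\le1$,*
$$\Phi(gh)\le\varepsilon\mu+\frac{8\theta}{\varepsilon}\,\mu\ln\frac2\mu+\frac{8\ln^2n}{\theta^2p^2|K|}, \tag{10}$$
*where $0\ln(2/0)=0$.*

**Proof.** Define $G(Z)=\mathbb E[g\mid Z]$, $H(Z,k)=\mathbb E[h\mid Z,k]$ and $w=GH$, so that $\mathbb Ew=\mu$.

When $G>0$, let $P_Z$ be the law of $\xi$ given $Z$, reweighted by $g/G$. When $H>0$, let $P'_{Z,k}$ be the law of $Y$ given $Z$, reweighted by $h(k,\cdot)/H$. Let $\Delta(Z)$ and $\Delta'(Z,k)$ be their relative entropies with respect to the unweighted laws.

If $\bar g$ and $\bar h$ are the largest possible values of $g$ and $h$ given $Z$, then $\Delta\le\ln(\bar g/G)$ and $\Delta'\le\ln(\bar h/H)$. Conditional independence gives $\bar g\bar h\le2$. Hence
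$$\Delta+\Delta'\le\ln(2/w)\qquad\text{whenever }w>0. \tag{11}$$

We use two standard facts. Relative entropy with respect to a product law is at least the sum of the relative entropies of the coordinates. By Pinsker's inequality, changing the probability of an event by $s$ requires relative entropy at least $2s^2$.

For $j\in Z$, let $H^j=\mathbb E[h(k,Y+j)\mid Z,k]$. Put $\delta_j=\max\{0,1-H^j/H\}$ if $w>0$, and $\delta_j=0$ otherwise. On $\mathcal E$, both $\sigma_\xi(i)$ and $\sigma_\xi(m)$ lie in $Z$. When $w>0$ we have $H-H^j-H^l\le H\min\{\delta_j,\delta_l\}$, and the pairs $(Z,k)$ with $w=0$ contribute at most zero to $\Phi(gh)$. Averaging over $Y$ therefore gives
$$\Phi(gh)\le\mathbb E\big[\mathbf 1_{\mathcal E}\,gH\min\{\delta_{\sigma_\xi(i)},\delta_{\sigma_\xi(m)}\}\big]. \tag{12}$$

We first show that
$$\mathbb E\Big[w\sum_{j\in Z}\delta_j^2\Big]\le32\,\mu\ln\frac2\mu. \tag{13}$$
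Fix $(Z,k)$ with $w>0$. By the two facts above, at most $8\Delta$ nodes $j\in Z$ have $P_Z(\xi_j=0)\le1/4$. As $\delta_j\le1$, these nodes contribute at most $8\,\mathbb E[w\Delta]$ to (13).

For any other $j\in Z$ with $\delta_j>0$, let $Z'=Z\setminus\{j\}$. Then
$$G(Z')=2P_Z(\xi_j=0)\,G(Z)\ge\frac{G(Z)}2,\qquad H(Z',k)=\frac{H+H^j}2\ge\frac H2,$$
where $H$ and $H^j$ are taken at $(Z,k)$. Moreover,
$$P'_{Z',k}(j\in Y)=\frac{H^j}{H+H^j}=\frac{1-\delta_j}{2-\delta_j}\le\frac12-\frac{\delta_j}4.$$
So the relative entropy $\Delta'_j(Z',k)$ of coordinate $j$ under $P'_{Z',k}$ is at least $\delta_j^2/8$. It follows that
$$w(Z,k)\,\delta_j^2\le32\,w(Z',k)\,\Delta'_j(Z',k).$$
The map $(Z,j)\mapsto(Z',j)$ is injective, and $Z$ and $Z'$ are equally likely. These nodes therefore contribute at most $32\,\mathbb E[w\Delta']$. Now (13) follows from (11) and the concavity of $w\ln(2/w)$.

Next, for $Z$ with $G(Z)>0$, call a pair $(v,j)$ with $v\ne0$ *heavy* if $P_Z(\xi_j=v)>\theta$. The relative entropy of $\xi_j$ is a sum of nonnegative terms $P\ln(P/\pi)-P+\pi$, one for each value, where $P$ and $\pi$ are its reweighted and original probabilities. For a heavy pair, $\pi=1/(2p)$, and the term is at least $\theta(\ln8-1)>\theta$. Hence there are at most $\Delta/\theta$ heavy pairs.

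Let $\mathcal E^*\subseteq\mathcal E$ be the event that both $(i,\sigma_\xi(i))$ and $(m,\sigma_\xi(m))$ are heavy. On $\mathcal E\setminus\mathcal E^*$, choose one of the two pairs that is not heavy and let $j$ be its hub. The minimum in (12) is at most
$$\delta_j\le\varepsilon+\frac{\delta_j^2}{4\varepsilon}.$$
Given $(Z,k)$, each $j$ is chosen with $P_Z$-probability at most $\theta$. By (13), this part of (12) is at most the first two terms of (10).

It remains to bound $\mathbb E[\mathbf 1_{\mathcal E^*}gh\mid Z]$. For given $i,m,j,l$, the conditional probability that $k=(i,m)$, $\xi_j=i$ and $\xi_l=m$ is at most $1/(4p^2|K|)$. If $\Delta\le4\ln n$, the expectation is therefore at most
$$2\Big(\frac\Delta\theta\Big)^2\frac1{4p^2|K|}\le\frac{8\ln^2n}{\theta^2p^2|K|}.$$
If $\Delta>4\ln n$, then (11) bounds it by $\mathbb E[w\mid Z]\le2n^{-4}$, which is smaller than the right-hand side above. ∎

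### 3.3. The Lower Bound

**Proof of Theorem 2.** Let $Q$ have $r$ inequalities. We may assume that $r+2\le n^4$. Let $f(\xi,k,Y)$ be the cost of $\sigma_\xi$ in instance $(k,Y)$, minus $1/\gamma$. Every instance has flow bound at least 1, so Proposition 1 gives
$$f=\sum_{s=0}^rg_s(\xi)h_s(k,Y)$$
with nonnegative factors. The term $s=0$ is the constant in (2).

Under $\sigma_\xi$, a commodity pays for routing only if its origin is assigned to $S$ and its destination to $T$. At a triple of positive probability, no node of $O\cup D$ is assigned to $Y$, so the cost is 2. On $\mathcal E$, adding either $\sigma_\xi(i)$ or $\sigma_\xi(m)$ to $Y$ lowers the assignment cost to 1 and leaves the routing cost at zero. With $\varepsilon=1/(128\gamma)$, inequality (9) gives
$$\Phi(f)=\Pr(\mathcal E)\Big[\Big(2-\frac1\gamma\Big)-2\Big(1-\frac1\gamma\Big)\Big]\ge4\varepsilon.$$

Each product $g_sh_s$ satisfies the hypothesis of Proposition 4, and the numbers $\mu_s=\mathbb E[g_sh_s]$ sum to at most 2. Adding one term completes the numbers $\mu_s/2$ to a probability vector, whose entropy is at most $\ln(r+2)$. Hence
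$$\sum_s\mu_s\ln(2/\mu_s)\le2\ln(r+2)\le8\ln n.$$

Take $\theta=\varepsilon^2/(64\ln n)$. Since $\gamma\le n^{1/3}$, we have $\theta\ge4/p$ for large $n$. Summing (10) over $s$ yields
$$4\varepsilon\le2\varepsilon+\varepsilon+(r+1)\frac{8\ln^2n}{\theta^2p^2|K|},$$
and so
$$r+1\ge\frac{\varepsilon^5p^2|K|}{2^{15}\ln^4n}.$$
The right-hand side tends to infinity uniformly for $\gamma\le n^{1/3}$, and the theorem follows. ∎

## 4. APPROXIMATING THE FLOW BOUND: SYMMETRIC CASE

In this section $R$ is symmetric and the demands are arbitrary. We keep the flow variables and reduce the number of commodities. The resulting model has different demands, so it is not a relaxation in the sense of Section 1.

Benczúr and Karger [4] showed that sampling edges preserves all cuts of a graph. Combined with the usual embedding of metrics into sums of cuts, this controls the flow bound only up to logarithmic factors. Barak et al. [2] obtained additive guarantees for subsampled relaxations of dense constraint satisfaction problems. We obtain a factor $1+\varepsilon$ by repairing an optimal dual solution along a tree. The idea of keeping a scaled tree while sampling the other edges appears in Koutis et al. [16].

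**Theorem 3.** *Given $t$ and $0<\varepsilon\le1$, a randomized polynomial time algorithm produces demands $t'$ with the following property. For each fixed $F\ge0$ and symmetric $R$ obeying the triangle inequality, with probability at least $3/4$ the matrix $t'$ has $O(\varepsilon^{-2}n\log^3n)$ positive entries and*
$$\mathrm{LP}(t,F,R)\le\mathrm{LP}(t',F,R)\le(1+\varepsilon)\,\mathrm{LP}(t,F,R). \tag{14}$$

### 4.1. Sampling the Commodities

Form the undirected *demand graph*, with an edge $e=\{i,m\}$ of weight $c_e=t_{im}+t_{mi}$ whenever this weight is positive. For probability vectors $u,v$ on $I$, let $W(u,v)$ be the least cost of transporting $u$ to $v$. Then $W$ is symmetric and satisfies the triangle inequality. By linear programming duality,
$$W(u,v)=\max\{\pi\cdot(u-v):\ |\pi_j-\pi_l|\le R_{jl}\ \ \forall j,l\}. \tag{15}$$
Orient every pair of nodes arbitrarily. For $e=(i,m)$, write $x_e=x_i-x_m$ and $W_e(x)=W(x_i,x_m)$, where $x_i$ is row $i$ of $x$. Then
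$$\mathrm{LP}(t,F,R)=\min_{x\in\mathcal X}\Big\{Fx+\sum_ec_eW_e(x)\Big\}.$$

Consider a forest $\mathcal T$ with one tree on the node set of each component of the demand graph. Its edges need not belong to that graph. Let $\mathcal T_e$ be the path in $\mathcal T$ between the ends of $e$. For $a\in\mathcal T$, define
$$C_a=\sum_{e:\,a\in\mathcal T_e}c_e.$$
We apply the following result to each component.

**Proposition 5.** (Räcke [20]; see also [23, Section 15.2]) *One can compute in polynomial time a probability distribution over such forests, with a path $P_a$ in the demand graph joining the ends of each forest edge $a$, such that*
$$\mathbb E\sum_{a\in\mathcal T:\,e\in P_a}C_a\le\kappa\,c_e\qquad\text{for every edge }e,$$
*where $1\le\kappa=O(\log n)$.*

Set $\eta=\varepsilon/(40\kappa)$ and $q=\lceil15\eta^{-2}\ln n\rceil$. Draw $\mathcal T$ and define
$$\lambda_e=\min_{a\in\mathcal T_e}C_a,\qquad p_e=\min\{1,\,qc_e/\lambda_e\}.$$
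Independently for each $e$, let $\hat c_e=c_e/p_e$ with probability $p_e$, and $\hat c_e=0$ otherwise. The matrix $t'$ has demand $\hat c_e$ on each edge $e$, plus demand $\eta C_a$ on each $a\in\mathcal T$.

**Proof of Theorem 3.** For every forest,
$$\sum_ep_e\le q\sum_e\sum_{a\in\mathcal T_e}\frac{c_e}{C_a}=q|\mathcal T|\le qn.$$
So $t'$ has at most $(20q+1)n$ positive entries, except with probability at most $1/20$.

Fix $\mathcal T$, and suppose that numbers $u_e$ and $M$ satisfy $\sum_ec_e|u_e|\le M$ and $\lambda_e|u_e|\le M$ for all $e$. The variables $(\hat c_e-c_e)u_e$ are independent and have mean zero. They vanish if $p_e=1$, and otherwise $c_e/p_e=\lambda_e/q$. Thus they are bounded by $M/q$ in absolute value and have total variance at most $M^2/q$. Bernstein's inequality gives
$$\Pr\Big(\Big|\sum_e(\hat c_e-c_e)u_e\Big|>\eta M\Big)\le2\exp(-q\eta^2/3)\le2n^{-5}. \tag{16}$$

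We first prove the left inequality in (14). In (15) we may fix one coordinate of $\pi$ at zero, which makes the feasible set compact. By the minimax theorem, there are vectors $\pi^e$, feasible in (15), such that
$$\mathrm{LP}(t,F,R)\le Fx+\sum_ec_e\,\pi^e\cdot x_e\qquad\forall x\in\mathcal X. \tag{17}$$
These vectors do not depend on the random choices.

Write $x_e=\sum_as_{ea}x_a$, where $s_{ea}=\pm1$ for $a\in\mathcal T_e$ and $s_{ea}=0$ otherwise. Define the correction
$$\psi^a=\sum_es_{ea}(c_e-\hat c_e)\pi^e.$$
Apply (16) with $u_e=s_{ea}(\pi^e_j-\pi^e_l)$ and $M=C_aR_{jl}$. There are at most $n^3/2$ choices of $a$ and $\{j,l\}$. So, except with probability at most $n^{-2}$,
$$|\psi^a_j-\psi^a_l|\le\eta C_aR_{jl}\qquad\forall a,j,l.$$
In that case (15) gives, for all $x\in\mathcal X$,
$$\sum_ec_e\pi^e\cdot x_e=\sum_e\hat c_e\pi^e\cdot x_e+\sum_a\psi^a\cdot x_a\le\sum_e\hat c_eW_e(x)+\eta\sum_aC_aW_a(x).$$
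The last expression is the routing cost of $x$ under $t'$. With (17), this proves the left inequality.

For the right inequality, fix any $x\in\mathcal X$, and let
$$V=\sum_ec_eW_e(x),\qquad V_{\mathcal T}=\sum_aC_aW_a(x).$$
The triangle inequality along the paths $P_a$ gives $\mathbb EV_{\mathcal T}\le\kappa V$. So $V_{\mathcal T}\le20\kappa V$, except with probability at most $1/20$.

The triangle inequality along the paths $\mathcal T_e$ gives $V\le V_{\mathcal T}$ and $\lambda_eW_e(x)\le V_{\mathcal T}$. Hence (16) applies with $u_e=W_e(x)$ and $M=V_{\mathcal T}$. Except with probability at most $1/20+2n^{-5}$,
$$\sum_{i,m}t'_{im}W(x_i,x_m)\le V+2\eta V_{\mathcal T}\le(1+\varepsilon)V. \tag{18}$$
Taking for $x$ an optimal solution of the flow relaxation proves the right inequality.

For later use, we also require (18) for one fixed optimal assignment $\sigma^*$. The total probability of failure is at most $3/20+n^{-2}+4n^{-5}<1/4$. ∎

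The proof of (14) uses only that $\mathcal X$ is a compact convex set whose rows are probability vectors. It therefore also applies when the number of hubs is fixed, and to the metric labeling relaxation of Chekuri et al. [7] with at most $n$ labels.

### 4.2. Smaller Models

The sample can be used without changing the optimal value of the integer problem. Let $\tau_i=\sum_mt_{im}$. Minimize $Fx+y$ over binary $x\in\mathcal X$ subject to
$$y\ge\sum_{i:\,\tau_i>0}\tau_i\,W\Big(x_i,\ \sum_m\frac{t_{im}}{\tau_i}x_m\Big), \tag{19}$$
$$(1+\varepsilon)\,y\ge\sum_{i,m}t'_{im}W(x_i,x_m). \tag{20}$$
Each term $W$ is modeled by a transportation problem with $n^2$ variables. Constraint (19) is the aggregation of Ernst and Krishnamoorthy [8].

**Corollary 2.** *For each instance with symmetric routing costs, the following hold with probability at least $3/4$. This mixed integer program has $O(\varepsilon^{-2}n^3\log^3n)$ variables and constraints. It has the same optimal value as UHL, and its optimal assignments are optimal for UHL. Its linear programming bound is at least $\mathrm{LP}(t,F,R)/(1+\varepsilon)$.*

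**Proof.** For binary $x$, the right-hand side of (19) is the true routing cost, so no assignment is undervalued. By (18), constraint (20) does not raise the value of $\sigma^*$. Since $F\ge0$, constraint (20) makes the linear programming bound at least $\mathrm{LP}(t',F,R)/(1+\varepsilon)$. Now apply Theorem 3. ∎

**Corollary 3.** *For each instance in which $R$ is a multiple of the Euclidean distances between points in the plane, one can construct in randomized polynomial time a linear program with the following property. With probability at least $3/4$, it has $O(\varepsilon^{-3}n^2\log^3n)$ variables and constraints, and its value lies between $\mathrm{LP}(t,F,R)$ and $(1+\varepsilon)^2\,\mathrm{LP}(t,F,R)$.*

**Proof.** Keil and Gutwin [15] construct a graph on the points with $O(n/\varepsilon)$ edges whose shortest paths exceed the Euclidean distances by a factor at most $1+\varepsilon$. Route each commodity $(i,m)$ of $t'$ in this graph as a flow with net supply $x_{ij}-x_{mj}$ at node $j$. This is the multicommodity linearization of [17] on a smaller arc set. The cheapest such flow costs between $W(x_i,x_m)$ and $(1+\varepsilon)W(x_i,x_m)$, so the result follows from Theorem 3. ∎

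## 5. CONCLUSION

For every demand matrix, we determined up to a constant factor the smallest size of a cost-independent relaxation that attains the flow bound of UHL. It is $\Theta(|K|n^2)$, whether the constraints are linear or semidefinite. The projection inequalities (8) alone force this size.

For one-way demands and asymmetric routing costs, accepting a constant factor loss reduces the size of a linear relaxation by at most a polylogarithmic factor. For symmetric routing costs, a nearly linear number of random commodities approximates the bound of a given instance to any fixed accuracy. We did not optimize the constants or test the sampled models computationally.

Two questions remain open. Our lower bounds let both $F$ and $R$ vary, and we do not know whether size $n^{4-o(1)}$ is needed when the constraints may depend on $R$. We also do not know whether, for a fixed symmetric $R$, one sample of nearly linear size can satisfy (14) for all $F$ at once.
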